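# Is one lower bound enough? – A short proof of the Colbrook–Antun–Hansen barrier to training neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colbrook, Antun and Hansen found well-conditioned sparse regularisation problems with three levels of difficulty for training a neural network (NN). No algorithm, even a randomised one, can guarantee $K$ correct digits; $K-1$ digits are attainable, but not with a bounded number of training data; and $K-2$ digits are easy. We prove this theorem in full from two short lemmas, using no external results. The bound on the number of data follows from the impossibility argument itself, applied to a machine that is cut off when it exceeds its budget. Basis pursuit, LASSO and square-root LASSO are handled together, on one class of inputs. For $m\times N$ matrices, the proof also lowers the limit on the probability of obtaining $K$ digits from $1/2$ to $1/(N-m+1)$.

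&nbsp;

Approximation theory supplies accurate NNs for many tasks, but it does not say whether they can be found from data. The main theorem of Colbrook, Antun and Hansen [6, Theorem 2] shows that sometimes they cannot, even for standard problems in compressed sensing. It contains two barriers. At one accuracy training is impossible, and at the next it is possible but needs arbitrarily many data. In [6] these barriers have separate proofs within the framework of the Solvability Complexity Index (SCI) hierarchy. This suggests the following question.

**Question:** *Do both barriers follow from a single elementary argument?*

### Main results

We show that they do. Theorem 1 below contains [6, Theorem 2], and its proof is simpler in three ways. Here "SI" refers to the supplement of [6].

1. **One lower bound.** The original proof quotes a result of [2] for the first barrier (SI Proposition 3.13(ii)). For the second, it builds an adversarial input by induction over the queries, tracking conditional probabilities (SI Proposition 3.14). We use one pigeonhole argument on one training set (Lemma 2), and obtain the second barrier from it by truncation.
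2. **One calculation of minimisers.** The three separate analyses in SI Lemmas 3.10–3.12 are replaced by moving all the mass of a vector to its best coordinate (Lemma 1).
3. **One class of inputs.** The class is explicit and is not tuned to the optimisation problem or its parameters. The easiest accuracy is achieved by the zero network.

## Fundamental barriers

For $A\in\mathbb C^{m\times N}$ and $y\in\mathbb C^m$, let $\Xi(A,y)$ be the set of minimisers over $x\in\mathbb C^N$ of one of the problems

$$
\begin{aligned}
(P_1)\quad&\min\ \|x\|_{l^1}\ \text{ subject to }\ \|Ax-y\|_{l^2}\le\epsilon,\\
(P_2)\quad&\min\ \lambda\|x\|_{l^1}+\|Ax-y\|_{l^2}^2,\\
(P_3)\quad&\min\ \lambda\|x\|_{l^1}+\|Ax-y\|_{l^2}.
\end{aligned}
$$

We use the training model of [6]. An input is a pair $(A,\mathcal S)$ with $\mathcal S=\{y_1,\dots,y_R\}\subset\mathbb C^m$. A *training set* for it is any family $\iota$ of triples $(y_{r,n},A_n,x_{r,n})$, indexed by $r\le R$ and $n\ge1$, with complex rational entries and

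$$
\|y_{r,n}-y_r\|_{l^2}\le2^{-n},\qquad \|A_n-A\|\le2^{-n},\qquad \operatorname{dist}\big(x_{r,n},\Xi(A_n,y_{r,n})\big)\le2^{-n}.\tag{1}
$$

Distances are Euclidean and $\|\cdot\|$ is the operator norm. Each triple is one *datum*. For a class $\Omega$ of inputs, $\Omega_{\mathcal T}$ denotes the collection of all their training sets.

An algorithm reads finitely many data and returns a NN $\phi:\mathbb C^m\to\mathbb C^N$, whose error at $y\in\mathcal S$ is

$$\operatorname{err}(\phi,y)=\operatorname{dist}\big(\phi(y),\Xi(A,y)\big).$$

As in [6], randomised algorithms halt with probability one on $\Omega_{\mathcal T}$. The Appendix gives precise definitions of these algorithms and of the condition numbers.

**Theorem 1 (Three levels of difficulty).** *Let $1\le m<N$ and $K>2$ be integers, and put $d=N-m+1$. There is a class $\Omega$, depending only on $m$, $N$ and $K$, for which the following hold for each problem $(P_j)$, all rational $\lambda\in(0,1]$ and $\epsilon\in(0,1/2]$, and all $p\in[0,1-1/d)$. The condition numbers of $AA^*$ and of $\Xi$, and the feasibility primal condition number, are at most $1$ on $\Omega$. Moreover:*

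*(i)* **(No algorithm reaches $K$ digits.)** *For every deterministic or randomised algorithm, there is $\iota\in\Omega_{\mathcal T}$ such that, for all $y\in\mathcal S$,*

$$\mathbb P_\iota\big(\operatorname{err}(\phi,y)>10^{-K}\big)>p.$$

*(ii)* **($K-1$ digits can be reached, but not on a budget.)** *Some deterministic Turing machine achieves $\max_{y\in\mathcal S}\operatorname{err}(\phi,y)\le10^{1-K}$ on every $\iota\in\Omega_{\mathcal T}$. However, for every probabilistic Turing machine and every $M\in\mathbb N$, there is $\iota\in\Omega_{\mathcal T}$ such that, for all $y\in\mathcal S$,*

$$\mathbb P_\iota\big(\operatorname{err}(\phi,y)>10^{1-K}\ \text{ or more than $M$ data are read}\big)>p.$$

*(iii)* **($K-2$ digits need no data.)** *The zero network satisfies $\max_{y\in\mathcal S}\operatorname{err}(0,y)\le10^{2-K}$ on all of $\Omega$.*

**Remark (Relation to the original statement).** Taking $p=1-q$ in (i) rules out any guaranteed success probability $q>1/d$. Since $d\ge2$, this includes the range $q>1/2$ of [6]. Part (ii) is unchanged, because $1-1/d=(N-m)/(N+1-m)$. Part (iii) respects every budget $L\in\mathbb N$ of training data.

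**Remark (Networks).** The lower bounds use no property of NNs. The upper bounds use only that a constant map is a NN, with zero weights and a suitable bias. As in [6], each $\mathcal S$ in our class has one element, so an exact network exists for every input.

**Remark (Earlier work).** The division into $K$, $K-1$ and $K-2$ digits also appears in the work of Bastounis, Hansen and Vlačić [2], on which [6] builds. There the task is to compute minimisers and the resource is running time. Boche, Fono and Kutyniok [4], and Lee, Boche and Kutyniok [7], prove related non-approximability theorems in the Banach–Mazur sense. These concern deterministic computation and do not give (ii). Bastounis, Cucker and Hansen [3] prove a randomised barrier for the supports of LASSO minimisers. The closest proof of the full theorem that we know is the original one.

## Concluding remarks

(i) **(Ties cause both barriers.)** When $d$ columns of $A$ are equally good, an arbitrarily small perturbation can make any one of them the best. If the tied matrix belongs to the class, an algorithm must halt on it, and so must guess. If it is excluded, an algorithm can wait for the tie to break. A budget removes the option of waiting, and the algorithm must guess again.

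(ii) **(Scope.)** We treat the impossibility theorem of [6]. The construction of FIRENETs in [6, Theorems 3 and 4] is independent of it and is not revisited.

## Methods

Our matrices are, up to parametrisation, those of [6]. From that paper we also take the use of two scales, the exclusion of ties at one of them, and the algorithm that waits for the largest entry to emerge. Lemma 2 is a randomised form of the classical continuity argument of computable analysis [8]; related arguments appear in [2, 5]. Cutting off a randomised computation is a standard device in complexity theory [1]. Our contribution is to derive both barriers from one lemma in this way, and to treat the three problems at once.

## Appendix: Proof of Theorem 1

Throughout, $y=(1,0,\dots,0)^\top\in\mathbb C^m$ and $\mathcal S=\{y\}$. We therefore identify an input with its matrix, write $\Xi(A)$ and $\operatorname{err}(\phi)$, and regard a training set as a sequence $(y_n,A_n,x_n)_{n\ge1}$. The standard basis of $\mathbb C^N$ is $e_1,\dots,e_N$.

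### A.1. Algorithmic preliminaries

Every surjective $A$ has a training set. Indeed, sufficiently close rational approximations $A_n$ are surjective, so each $\Xi(A_n)$ is non-empty and has rational points arbitrarily close to it.

We need only one property of algorithms: they are not influenced by data that they have not read. In the following definition, $T$ represents the largest index read.

**Definition (Randomised algorithm).** A *randomised algorithm* on a collection of training sets assigns to each member $\iota$ a probability law $\mathbb P_\iota$ for a network $\phi$ and a finite integer $T\ge0$, with $\phi(y)$ and $T$ measurable. We require that

$$\mathbb P_\iota\big(\phi(y)\in U,\ T\le n\big)=\mathbb P_{\iota'}\big(\phi(y)\in U,\ T\le n\big)\tag{2}$$

for every Borel set $U\subset\mathbb C^N$, whenever $\iota$ and $\iota'$ have the same first $n$ data.

No computability is assumed. A Turing or Blum–Shub–Smale machine that halts almost surely satisfies (2): once its random choices are fixed, a run that reads only shared data is the same on both inputs. The randomised general algorithms of [6] are also covered. For these, SI Definition 3.3 makes the two events in (2) the same set of deterministic algorithms, and SI Definition 3.4 gives that set the same probability under both laws.

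The condition numbers are those of [6, SI §3.1]. Call a perturbation of $(A,y)$ *admissible* if it changes only entries that are not constant on $\Omega$. It may be complex and may leave $\Omega$.

- The condition number of $AA^*$ is $\|AA^*\|\,\|(AA^*)^{-1}\|$.
- The condition number of $\Xi$ is the supremum over $\Omega$ of
$$\limsup_{h\to0}\ \frac{\operatorname{dist}\big(\Xi((A,y)+h),\,\Xi(A,y)\big)}{\|h\|_{l^2}}.$$
Here $h\neq0$ is admissible, $\|h\|_{l^2}$ is the Euclidean norm of its entries, and the distance between two sets is the infimum over pairs of their points.
- The feasibility primal condition number is $\max\{\|A\|,\|y\|_{l^2}\}/\nu$. Here $\nu$ is the supremum of those $r$ for which all admissible perturbations of $A$ and $y$, each of norm at most $r$, leave the problem feasible. This condition number is zero for $(P_2)$ and $(P_3)$.

### A.2. Phase transitions

For $s>1$, define

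$$\theta(s)=\begin{cases}1-\epsilon&\text{for }(P_1),\\ 1-\lambda/(2s)&\text{for }(P_2),\\ 1&\text{for }(P_3).\end{cases}$$

In every case $1/2\le\theta(s)\le1$.

**Lemma 1 (The best column takes all the mass).** *Let*

$$A=\begin{pmatrix}a^\top&0\\0&B\end{pmatrix},\qquad a\in\mathbb C^d,\quad B\in\mathbb C^{(m-1)\times(m-1)},\tag{3}$$

*where $A=a^\top$ if $m=1$. Suppose that $|a_i|=\max_l|a_l|>1$. Then $\theta(|a_i|)\,a_i^{-1}e_i\in\Xi(A)$. If the maximum is attained only at $i$, this is the only minimiser.*

*Proof.* Given $x\in\mathbb C^N$, put $u=\sum_{l\le d}a_lx_l$ and $\tilde x=ua_i^{-1}e_i$. Then

$$\|\tilde x\|_{l^1}=|u|/|a_i|\le\|x\|_{l^1},\qquad \|A\tilde x-y\|_{l^2}=|u-1|\le\|Ax-y\|_{l^2}.$$

If the maximum is attained only at $i$, the first inequality is strict unless $x=\tilde x$. It therefore suffices to show that, among the vectors $ua_i^{-1}e_i$, the unique best choice is $u=\theta(|a_i|)$.

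With $\mu=\lambda/|a_i|<1$, the three problems become

$$\min_{|u-1|\le\epsilon}|u|,\qquad \min_u\ \mu|u|+|u-1|^2,\qquad \min_u\ \mu|u|+|u-1|.$$

Projecting a point $u\in\mathbb C\setminus[0,1]$ onto $[0,1]$ strictly decreases both $|u|$ and $|u-1|$. On $[0,1]$, the unique minimisers are $1-\epsilon$, $1-\mu/2$ and $1$, respectively. $\square$

Write $A(a)$ for the matrix (3) with $B=\|a\|_{l^2}I$. For an integer $k\ge2$, set

$$\alpha_k=10^k/4,\qquad \Omega_k=\big\{A(a):\ a\in[0,\infty)^d,\ \max_l a_l=\alpha_k\big\}.$$

Let $\Omega_k^\circ\subset\Omega_k$ consist of the matrices for which the maximum is attained only once. Put $t_k=\theta(\alpha_k)/\alpha_k$. By Lemma 1, for $A(a)\in\Omega_k$,

$$t_ke_i\in\Xi(A(a))\ \text{ whenever }a_i=\alpha_k,\qquad 2\cdot10^{-k}\le t_k\le4\cdot10^{-k}.\tag{4}$$

On $\Omega_k^\circ$ there is no other minimiser.

**Lemma 2 (Halting at a tie forces a guess).** *Let $p<1-1/d$. For every randomised algorithm on the training sets of $\Omega_k$, some matrix in $\Omega_k^\circ$ has a training set $\iota'$ with*

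$$\mathbb P_{\iota'}\big(\operatorname{err}(\phi)>10^{-k}\big)>p.$$

*Proof.* Take a training set for the tied matrix $A^0=A(\alpha_k,\dots,\alpha_k)$ and delete its first datum. After reindexing, this gives a training set $\iota$ for $A^0$ with $\|A_l-A^0\|\le2^{-l-1}$ for all $l$.

By (4), the closed balls $U_1,\dots,U_d$ of radius $10^{-k}$ about $t_ke_1,\dots,t_ke_d$ are disjoint. Hence $\mathbb P_\iota(\phi(y)\in U_i)\le1/d$ for some $i$. Since $T$ is finite, there is an $n$ with

$$\mathbb P_\iota\big(\phi(y)\notin U_i,\ T\le n\big)>p.$$

Slightly decrease every coordinate of $(\alpha_k,\dots,\alpha_k)$ except the $i$th, to obtain $A\in\Omega_k^\circ$ with $\|A-A^0\|\le2^{-n-1}$. Then $\|A_l-A\|\le2^{-l}$ for $l\le n$, and the other two conditions in (1) do not involve $A$. So $A$ has a training set $\iota'$ that begins with the first $n$ data of $\iota$. By (2), $\mathbb P_{\iota'}(\phi(y)\notin U_i)>p$. Since $\Xi(A)=\{t_ke_i\}$, this is the claim. $\square$

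### A.3. Proof of Theorem 1

We take

$$\Omega=\Omega_K\cup\Omega_{K-1}^\circ.$$

**Step 1: Parts (i) and (iii).** Part (i) is Lemma 2 with $k=K$. By (4), every input in $\Omega$ has a minimiser of norm at most $4\cdot10^{1-K}<10^{2-K}$. This proves (iii).

**Step 2: The lower bound in (ii).** Let $\Gamma$ be a probabilistic Turing machine and let $M\in\mathbb N$. We define a truncated algorithm $\Gamma_M$ on all training sets of $\Omega_{K-1}$, including those of tied matrices, where $\Gamma$ need not halt.

Run $\Gamma$, and stop it without an answer if it requests an $(M+1)$st distinct datum. If it returns a network before being stopped, let $\phi$ be that network. In all other cases, including an infinite run, let $\phi=0$. Let $T$ be the largest index of a datum supplied, or $0$ if there is none.

At most $M$ data are supplied, so $T$ is finite. The pair $(\phi,T)$ takes countably many values, each on an event obtained from finite runs by countable set operations, so it is measurable. For a fixed random tape, a truncated run with $T\le n$ depends only on the first $n$ data. Thus (2) holds, and $\Gamma_M$ is a randomised algorithm in our sense, whether or not it is computable.

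Lemma 2 with $k=K-1$ now gives a training set on which $\Gamma_M$ has error greater than $10^{1-K}$ with probability greater than $p$. Its matrix lies in $\Omega_{K-1}^\circ\subset\Omega$, so $\Gamma$ halts on it almost surely. Whenever $\Gamma$ halts after reading at most $M$ data, it returns the same network as $\Gamma_M$. Hence, with probability greater than $p$, either $\Gamma$ has error greater than $10^{1-K}$ or it reads more than $M$ data.

**Step 3: The algorithm in (ii).** For $l\le d$, let $b_{n,l}$ be the real part of the $(1,l)$ entry of $A_n$. Then $|b_{n,l}-a_l|\le2^{-n}$. In particular, the first datum gives $\max_la_l$ to within $1/2$, which decides whether $A\in\Omega_K$ or $A\in\Omega_{K-1}^\circ$.

If $A\in\Omega_K$, return the zero network. Its error is at most $4\cdot10^{-K}<10^{1-K}$ by (4).

If $A\in\Omega_{K-1}^\circ$, read the data for $n=1,2,\dots$ until some $i$ satisfies

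$$b_{n,i}>b_{n,l}+2^{1-n}\qquad\text{for all }l\ne i.$$

This eventually happens because $a$ has a unique largest coordinate, and it certifies that this coordinate is $a_i$. Return the constant network $3\cdot10^{1-K}e_i$. Its error is at most $10^{1-K}$ by (4). The procedure uses only rational arithmetic and comparisons, so a Turing machine can carry it out.

**Step 4: Condition numbers.** Let $A=A(a)\in\Omega$. Then $AA^*=\|a\|_{l^2}^2I$, which has condition number $1$. It also follows that a perturbation of norm less than $\|A\|$ leaves $A$ surjective, and so leaves $(P_1)$ feasible for every right-hand side. Thus $\nu\ge\|A\|\ge1=\|y\|_{l^2}$, and the feasibility primal condition number is at most $1$.

An admissible perturbation $h$ fixes $y$ and produces a matrix $A'$ of the form (3), with some $a'\in\mathbb C^d$ in place of $a$. Choose $i$ maximising $|a'_i|$, and put $z=a_i$ and $z'=a'_i$. If $h$ is small enough, then $i$ also maximises $a_i$, and $|z|,|z'|\ge2$. The definition of $\theta$ gives $|\theta(|z|)-\theta(|z'|)|\le|1/z-1/z'|$. Therefore, by Lemma 1,

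$$\operatorname{dist}\big(\Xi(A'),\Xi(A)\big)\le\left|\frac{\theta(|z|)}{z}-\frac{\theta(|z'|)}{z'}\right|\le2\left|\frac1z-\frac1{z'}\right|\le\frac{|z-z'|}2\le\|h\|_{l^2}.$$

So the condition number of $\Xi$ is at most $1$. $\square$

**Remark (The range of $p$ is optimal for this class).** A machine can read one datum to find $k\in\{K-1,K\}$, choose $i\le d$ uniformly at random, and return the constant network $t_ke_i$. By (4), it is exact with probability at least $1/d$. Neither lower bound therefore extends to $p=1-1/d$ on $\Omega$.
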